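# Mathematical Programs with Complementarity Constraints: When Stability Implies a Regular Branch

Claude

*Autonomous unpublished manuscript*

**Abstract**—A feasible point of a problem with complementarity constraints is known to be Lipschitz stable if some branch of the feasible set satisfies the Mangasarian–Fromovitz condition. The converse is examined. Let $r\ge2$ be the corank of the gradients of the active constraints, and let every linear dependence between these gradients involve at least $r^2+r$ functions from biactive pairs. It is shown that stability under right-hand side perturbations, with any Hölder exponent greater than $1/2$, then implies the existence of a regular branch. For gradients in general position, it suffices that there be more than $r^2/2$ biactive pairs. Both thresholds are asymptotically sharp. The largest number of variables for which $m$ complementarity constraints can have such a stable point with a trivial linearized cone is shown to be $2m-\sqrt{2m}+O(m^{1/4})$.

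## 1. INTRODUCTION

Near any of its points, the feasible set of a mathematical program with complementarity constraints (MPCC) is a union of finitely many branches, each given by ordinary equalities and inequalities [1, 2]. The sensitivity theory in [3, Section 7] assumes that at least one branch satisfies the Mangasarian–Fromovitz constraint qualification (MFCQ). This ensures that the distance from the given point to the perturbed feasible set is of the order of the perturbation. For ordinary constraints, the MFCQ is also necessary for such an estimate. For an MPCC, different perturbations may be served by different branches, none of them regular. It is therefore natural to ask when the assumption made in [3] is necessary.

This paper shows that the answer depends on the number of biactive constraints and the *square* of the corank of the active gradients. Above a quadratic threshold, and provided that no linear dependence between the gradients is confined to a few constraints, switching between branches gives nothing: stability implies a regular branch (Theorem 2). Slightly below the threshold, there are open sets of Jacobians for which all smooth perturbations are Lipschitz stable and no branch is regular (Theorem 3). The same two results determine asymptotically how many variables a stable, first-order isolated feasible point can have (Theorem 4).

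## 2. FORMULATION OF THE PROBLEM AND KNOWN RESULTS

### 2.1. Branches and the Corank

Consider the problem
$$f(x)\to\min,\qquad x\in D=\{x\in\mathbb R^n\mid G(x)\ge0,\ H(x)\ge0,\ \langle G(x),H(x)\rangle=0\},$$
where $G,H:\mathbb R^n\to\mathbb R^m$. Smoothness means that the data are twice continuously differentiable. For $\bar x\in D$, put
$$I_G=\{i\mid G_i(\bar x)=0\},\qquad I_H=\{i\mid H_i(\bar x)=0\},\qquad I_0=I_G\cap I_H .$$
The pairs $(G_i,H_i)$, $i\in I_0$, are called *biactive*.

We list the active functions $G_i$, $i\in I_G$, and $H_i$, $i\in I_H$, as $\Psi_e$, $e\in A$, and set $J=\Psi'(\bar x)$. Let $E\subset A$ index the functions from biactive pairs. Thus, $|A|=m+|I_0|$, $|E|=2|I_0|$, and $E$ is split into pairs $\{e,e^*\}$. A subset of $E$ is *complementary* if it contains no pair. For $S\subset A$, the symbol $\mathbb R^S$ denotes the space of vectors supported in $S$. Define
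$$K=\{z\in\mathbb R^E_+\mid \operatorname{supp}z\text{ is complementary}\}\subset\mathbb R^A .$$
Near $\bar x$, feasibility means that $\Psi(x)\in K$. The linearized cone is $BD=\{\xi\in\mathbb R^n\mid J\xi\in K\}$. The *branches* are given by the conditions $\Psi(x)\in\mathbb R^S_+$, where $S$ is a maximal complementary set. A branch is *regular* if its constraints satisfy the MFCQ at $\bar x$ or, equivalently (see [4]),
$$\operatorname{im}J-\mathbb R^S_+=\mathbb R^A. \tag{2.1}$$

The number $r=\dim\ker J^{\mathrm T}$ is called the *corank* at $\bar x$. The equality $r=0$ is the MPCC linear independence constraint qualification. We also need
$$\nu=\min\{|E\cap\operatorname{supp}\lambda|\ \mid\ \lambda\in\ker J^{\mathrm T},\ \lambda\ne0\},$$
with $\nu=\infty$ for $r=0$. This is the smallest number of biactive functions taking part in a linear dependence between the active gradients. The gradients are said to be *in general position* if $\nu\ge2|I_0|-r+1$.

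### 2.2. Stability

Let $G$ and $H$ depend smoothly on a parameter $\sigma\in\mathbb R^s$ with base value $\bar\sigma$, and let $D(\sigma)$ be the perturbed feasible set. The sensitivity results in [3] start from the estimate
$$\operatorname{dist}(\bar x,D(\sigma))=O(|\sigma-\bar\sigma|^p). \tag{2.2}$$
If there is a regular branch, Robinson's theorem [5] yields (2.2) with $p=1$.

We call $\bar x$ *stable* if, for the right-hand side perturbations $G(x)+\sigma_G$, $H(x)+\sigma_H$, where $\sigma=(\sigma_G,\sigma_H)\in\mathbb R^{2m}$,
$$\operatorname{dist}(\bar x,D(\sigma))=o(|\sigma|^{1/2})\quad\text{as }\sigma\to0 .$$
In particular, this holds if these perturbations satisfy (2.2) with some $p>1/2$.

**Example 1.** Let $n=m=1$, $G(x)=H(x)=x$, and $\bar x=0$. Both branches have the form $x=0$, $x\ge0$, and neither is regular. However, $D(\sigma)=\{-\min\{\sigma_G,\sigma_H\}\}$, so $\bar x$ is stable. Here, $r=1$, $\nu=2$, and $BD=\{0\}$.

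Sufficient conditions for stability based on directional regularity and metric subregularity were obtained in [6, 7]. For $G(x)=x$, $H(x)=Mx$, and $\bar x=0$, stability is the $Q$-property of the matrix $M$, while $BD=\{0\}$ is its $R_0$-property (see [8–10]). In that case, $r=|I_0|=m$. We are concerned with the opposite situation, in which $|I_0|$ is much larger than $r$. To my knowledge, the necessity of a regular branch in this situation has not been studied. A related question, the existence of nontrivial zeros of surjective quadratic mappings, is considered in [11].

## 3. REDUCTION TO A COVERING PROBLEM

Fix a linear surjection $\pi:\mathbb R^A\to\mathbb R^r$ with $\ker\pi=\operatorname{im}J$. Let $v_e$ be the image of the $e$th coordinate vector. For complementary sets $S$, the cones $\pi(\mathbb R^S_+)$ are called *complementary cones*. This is the usual language of the linear complementarity theory [8].

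The elements of $\ker J^{\mathrm T}$ are exactly the vectors $(\langle h,v_e\rangle)_{e\in A}$, $h\in\mathbb R^r$. Hence, $\nu$ is the least number of the vectors $v_e$, $e\in E$, lying outside a hyperplane. (All hyperplanes pass through the origin.)

**Lemma 1.** (a) *The branch associated with $S$ is regular if and only if $\pi(\mathbb R^S_+)=\mathbb R^r$. In particular, a regular branch exists if $\pi z=0$ for some $z\in K$ such that the vectors $v_e$, $e\in\operatorname{supp}z$, span $\mathbb R^r$.*

(b) *$BD=\{0\}$ if and only if $\ker J=\{0\}$ and $K\cap\ker\pi=\{0\}$.*

(c) *If $\bar x$ is stable, then $\pi(K)=\mathbb R^r$.*

**Proof.** The first claim in (a) follows by applying $\pi$ to (2.1). For the second, any linear combination of the indicated vectors can be made nonnegative by adding a large multiple of $z$ to its coefficients. Assertion (b) follows from the definitions.

To prove (c), take $y\in\mathbb R^A$ and perturb the active functions by $ty$, $t\downarrow0$. Stability gives points $x_t$ such that $\Psi(x_t)+ty\in K$ and $|x_t-\bar x|^2=o(t)$. Since $\pi J=0$, we obtain $t\pi y+o(t)\in\pi(K)$. The cone $\pi(K)$ is closed, being a finite union of polyhedral cones. Thus, $\pi y\in\pi(K)$. The lemma is proved.

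The question is now geometric. If the complementary cones together cover $\mathbb R^r$, must one of them do so alone?

## 4. A THEOREM ON COMPLEMENTARY CONES

Colorful versions of the Carathéodory and Steinitz theorems [12–14] also choose one vector from each of several classes. They start from assumptions on the individual classes, for instance, that each class positively spans the space. Here, the classes have two elements, and the assumption concerns only the union of the cones.

The idea below is that of the central point theorem, especially of its topological form [15]: a point that remains representable after any $r$ vectors are deleted has a representation compatible with one of the opposite point. The use of connectivity to obtain compatible choices goes back to [16, 17].

We use the following standard fact [18]. If two open sets are $(l-1)$-connected and their intersection is $(l-2)$-connected, then their union is $(l-1)$-connected. Here, $(-1)$-connected means nonempty.

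Let vectors $w_e\in\mathbb R^\rho$, $e\in E$, be given. For $F\subset E$, set
$$X(F)=\{z\in K\cap\mathbb R^F\mid \text{the vectors }w_e,\ e\in\operatorname{supp}z,\text{ span }\mathbb R^\rho\}.$$

**Lemma 2.** *Let $\rho\ge1$ and $l\ge0$. If at least $\rho+2l$ of the vectors $w_e$, $e\in F$, lie outside each hyperplane, then $X(F)$ is $(l-1)$-connected.*

**Proof.** We use induction on $|F|$, for all $\rho$ and $l$ simultaneously. Note that, for $\rho=0$, the set $X(F)$ is a cone containing zero and is contractible.

Choose $e\in F$ with $w_e\ne0$, and put $F'=F\setminus\{e,e^*\}$ and $X'=X(F')$. Let $X_e$ be the analogous set for $F'$ and the images of the vectors in $\mathbb R^\rho/\mathbb Rw_e$. Then $X'\subset X_e$, and both sets are open in $K\cap\mathbb R^{F'}$. A hyperplane containing $w_e$ misses at least $\rho-1+2l$ vectors indexed by $F'$. Therefore, $X_e$ is $(l-1)$-connected. This settles the case $l=0$. For $l\ge1$, the induction hypothesis also shows that $X'$ is $(l-2)$-connected.

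Encode the components $z_e,z_{e^*}$ by $t=z_e-z_{e^*}$, and consider the open subset
$$X_+=\big((0,\infty)\times X_e\big)\cup(\mathbb R\times X')$$
of $\mathbb R\times(K\cap\mathbb R^{F'})$. Moving $t$ linearly to $1$ retracts $X_+$ onto $\{1\}\times X_e$.

If $e^*\notin F$, then $X(F)=X_+\cap\{t\ge0\}$, and the same deformation applies. If $e^*\in F$ and $w_{e^*}=0$, then $X(F)=X_+$. In the remaining case, define $X_-$ symmetrically, using $e^*$ and $t<0$. Then $X(F)=X_+\cup X_-$, both sets are $(l-1)$-connected, and $X_+\cap X_-=\mathbb R\times X'$ is $(l-2)$-connected. The lemma is proved.

Put
$$\kappa(r)=\max\{r^2,2r\},$$
so that $\kappa(r)=r^2$ for $r\ge2$.

**Theorem 1.** *Let $r,\rho\ge1$ and $\pi(K)=\mathbb R^r$. Assume that at least $\rho+\kappa(r)$ of the vectors $w_e$, $e\in E$, lie outside each hyperplane in $\mathbb R^\rho$. Then $\pi z=0$ for some $z\in X(E)$.*

**Proof.** Suppose that $\pi$ does not vanish on $X(E)$. We show that the identity mapping of the unit sphere $\Sigma\subset\mathbb R^r$ is then null-homotopic in $\mathbb R^r\setminus\{0\}$.

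Let $\mathcal T$ be the family of complementary sets with at most $r$ elements. By Carathéodory's theorem, the cones $\pi(\mathbb R^T_+)$, $T\in\mathcal T$, cover $\mathbb R^r$. For a subfamily $\mathcal U\subset\mathcal T$ with $j\le r$ members, define
$$F(\mathcal U)=E\setminus\{e^*\mid e\in T\text{ for some }T\in\mathcal U\}.$$
At most $jr$ elements are deleted, and $\kappa(r)\ge jr+2(r-j)$. By Lemma 2, the set $X(F(\mathcal U))$ is $(r-j-1)$-connected.

Let $\Delta$ be the simplicial complex whose vertices are all such subfamilies, including the empty one, and whose simplices are the chains $\mathcal U_0\subsetneq\dots\subsetneq\mathcal U_l$. It is a cone with apex $\varnothing$, hence contractible. There is a continuous mapping $\Gamma:\Delta\to X(E)$ that takes each such simplex into $X(F(\mathcal U_0))$. Indeed, suppose that $\Gamma$ is defined on the simplices of dimension less than $l$. The boundary of the simplex is mapped into $X(F(\mathcal U_0))$, because $F$ decreases as its argument grows. Since $l\le r-|\mathcal U_0|$, this set is $(l-1)$-connected, and $\Gamma$ can be extended.

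For $T\in\mathcal T$, let $\Delta_T$ consist of the chains with $T\in\mathcal U_0$. By compactness, the set
$$O_T=\Sigma\setminus\{-\pi z/|\pi z|\ \mid\ z\in\Gamma(\Delta_T)\}$$
is open in $\Sigma$. It contains $\Sigma\cap\pi(\mathbb R^T_+)$. Otherwise, $\pi(z+y)=0$ for some $z\in\Gamma(\Delta_T)$ and $y\in\mathbb R^T_+$. The support of $z$ contains no partner of an element of $T$, so $z+y\in X(E)$, contrary to our supposition.

Thus, the sets $O_T$ cover $\Sigma$. Triangulate $\Sigma$ so finely that the closed star of each vertex $a$ lies in some $O_{T(a)}$. To a simplex of this triangulation, assign the family of the sets $T(a)$ over its vertices $a$. There are at most $r$ vertices, so this defines a simplicial mapping $\Theta$ from the barycentric subdivision into $\Delta$.

Any $d\in\Sigma$ lies in a simplex of the subdivision, that is, in the simplex corresponding to a chain of simplices of the triangulation. If $a$ is a vertex of the smallest member of this chain, then $d\in O_{T(a)}$ and $\Theta(d)\in\Delta_{T(a)}$. Hence, $\pi\Gamma\Theta(d)$ is not a nonpositive multiple of $d$. Consequently, the linear homotopy joins $\pi\Gamma\Theta$ to the identity within $\mathbb R^r\setminus\{0\}$. But $\pi\Gamma\Theta$ factors through the contractible complex $\Delta$, which is a contradiction. The theorem is proved.

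Taking $\rho=1$ and $w_e=1$ for all $e$, we obtain the following.

**Corollary 1.** *If $\pi(K)=\mathbb R^r$ and $K\cap\ker\pi=\{0\}$, then $2|I_0|\le\kappa(r)$.*

For $r=0$, this holds because the second assumption gives $K=\{0\}$.

## 5. NECESSITY OF A REGULAR BRANCH

**Theorem 2.** *Assume that one of the following holds at $\bar x\in D$:*

(i) $\nu\ge r+\kappa(r)$;

(ii) *the gradients are in general position, and $2|I_0|>\kappa(r)$.*

*Then the following properties are equivalent:*

(a) *there is a regular branch;*

(b) *estimate (2.2) with $p=1$ holds for every smooth perturbation of $G$ and $H$;*

(c) *the point $\bar x$ is stable.*

**Proof.** The implication (a)$\Rightarrow$(b) was recalled in Subsection 2.2, and (b)$\Rightarrow$(c) is obvious. Let (c) hold. If $r=0$, all branches are regular, so let $r\ge1$. By Lemma 1(c), $\pi(K)=\mathbb R^r$.

In case (i), apply Theorem 1 with $\rho=r$ and $w_e=v_e$, and then Lemma 1(a).

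In case (ii), Corollary 1 gives a nonzero $z\in K$ with $\pi z=0$. General position means that any $r$ of the vectors $v_e$, $e\in E$, form a basis. The vectors indexed by $\operatorname{supp}z$ are linearly dependent, so there are more than $r$ of them, and they span $\mathbb R^r$. Lemma 1(a) applies again. The theorem is proved.

Thus, if a stable point of corank $r\ge2$ has no regular branch, then some linear dependence between the active gradients involves fewer than $r^2+r$ biactive functions. This bound does not depend on $n$ or $m$.

Example 1 shows that neither threshold can be lowered for $r=1$. The next example shows that $o(|\sigma|^{1/2})$ in the definition of stability cannot be replaced by $O(|\sigma|^{1/2})$.

**Example 2.** Let $m\ge3$ and $x=(y,z,x_1,x_2)\in\mathbb R^{m-1}\times\mathbb R^{m-1}\times\mathbb R^2$. Set $G_i=y_i$ and $H_i=z_i$ for $i<m$, and
$$G_m=\sum_{i<m}(y_i+z_i)+x_1^2-x_2^2,\qquad H_m=1.$$
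At $\bar x=0$, we have $r=1$ and $\nu=2m-2\ge4$. All the numbers $v_e$, $e\in E$, have the same sign, so no branch is regular. Nevertheless, right-hand side perturbations satisfy (2.2) with $p=1/2$. Indeed, one can make the perturbed $G_i$ and $H_i$, $i<m$, vanish and solve the last equation for $x_1$ or $x_2$.

For an individual problem, $r=0$ is a generic property [19]. In parametric families, a positive corank cannot be avoided, but assumption (i) is typical at points with many biactive constraints.

**Corollary 2.** *Let $s\ge1$. In the space of $C^\infty$-mappings $(G,H):\mathbb R^s\times\mathbb R^n\to\mathbb R^{2m}$ with the Whitney topology, there is a residual set with the following property. For every $\bar\sigma$ and every $\bar x\in D(\bar\sigma)$ with $2|I_0|\ge s(s+2)$, properties (a)–(c) of Theorem 2 are equivalent for the constraints $G(\bar\sigma,\cdot)$, $H(\bar\sigma,\cdot)$.*

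Here, (c) refers to all right-hand side perturbations, and not merely to those present in the family.

**Proof.** Fix a set $A$ of constraint functions and a nonempty $A'\subset A$ with $|A\setminus A'|=s$. Consider the 1-jets for which the functions in $A$ vanish and the $x$-gradients of those in $A'$ are linearly dependent. They form a finite union of submanifolds of codimension at least
$$|A|+\max\{0,n-|A'|+1\}\ge n+s+1 .$$
By Thom's transversality theorem [20], the mappings in a residual set avoid all these submanifolds.

For such a mapping, every nonzero $\lambda\in\ker J^{\mathrm T}$, at every feasible point, has at most $s-1$ zero components. It follows that $r\le s$ and $\nu\ge2|I_0|-s+1\ge s^2+s+1\ge r+\kappa(r)$. The corollary is proved.

## 6. COVERINGS CLOSE TO THE THRESHOLD

We now construct about $r^2/2$ pairs of vectors in $\mathbb R^r$ for which $\pi(K)=\mathbb R^r$ and $K\cap\ker\pi=\{0\}$. Almost all the pairs are the edges of a complete graph, and choosing a branch amounts to orienting these edges. A logarithmic number of additional pairs encode a vertex of the graph.

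### 6.1. Orientations of a Complete Graph

Let $N\ge8$ be even, and put
$$\ell=\lceil\log_2N\rceil,\qquad q=3\ell+3,\qquad \eta=1/(\ell N).$$
Since $2\ell+2\le N\le2^\ell$, there is a set $V\subset\{-1,1\}^\ell$ of $N$ vertices of the cube such that $V=-V$ and $V$ contains $(1,\dots,1)$ and its $\ell$ neighbors. Then $\sum_{k\in V}k=0$, the set $V$ affinely spans $\mathbb R^\ell$, and each facet of the cube is affinely spanned by its points in $V$.

Let $W=\mathbb R^V\times\mathbb R^\ell$. For $(\alpha,\mu)\in W$, put $\tau(\alpha,\mu)=\sum_k\alpha_k$. With each arc $(j,k)$, where $j,k\in V$ and $j\ne k$, associate the vector
$$v_{jk}=(e_k,j)\in W,$$
where $e_k$ is a coordinate vector in $\mathbb R^V$. The partner of $(j,k)$ is $(k,j)$. Denote by $Y$ the union of the resulting complementary cones. The set $Y$ is closed.

**Lemma 3.** *There exist affine mappings $\varphi_0,\varphi_1:\mathbb R^q\to W$, a vector $b\in W$ with $\tau(b)=1$, and a complementary set $S_*$ of arcs with the following properties, where $\varphi_\varepsilon=\varphi_0+\varepsilon\varphi_1$.*

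(a) *$\varphi_\varepsilon(\beta)\notin Y$ for all $\beta\in\{0,1\}^q$ and $0<\varepsilon\le\eta$.*

(b) *If $\beta\in\{0,1\}^q$ has exactly two ones, then $\varphi_0(\beta)$ is interior to the cone $C$ generated by $b$ and $v_e$, $e\in S_*$.*

(c) *For each nonzero $c\in W$, there exist $\beta\in\{0,1\}^q$ with at least three ones, a complementary set $S$ of arcs, and a linear functional $h$ such that $h(c)>0$, $h(\varphi_1(\beta))=-1$, the vectors $v_e$, $e\in S$, span $\ker h$, and $\varphi_0(\beta)$ is their combination with strictly positive coefficients.*

**Proof.** Let $U$ consist of the $2\ell$ coordinate vectors of $\mathbb R^\ell$ taken with both signs. Consider the functionals
$$h_a(\alpha,\mu)=-\alpha_a\quad(a\in V),\qquad h_g(\alpha,\mu)=\tau(\alpha,\mu)-\langle g,\mu\rangle\quad(g\in U).$$
The functionals $\tau$ and $h_g$ are nonnegative on $Y$. At each nonzero point of $W$, some $h_a$ or $h_g$ is positive. Indeed, otherwise $\alpha\ge0$ and $\sum_k\alpha_k\le-|\mu_i|$ for all $i$.

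*Step 1.* For $a\in\mathbb R^\ell$, define
$$P_\varepsilon(a)=\big((\ell-\langle a,k\rangle+\varepsilon)_{k\in V},\ N(\ell-\eta)a\big).$$
Then $\tau(P_\varepsilon(a))=N(\ell+\varepsilon)$. We claim that $P_\varepsilon(a)\notin Y$ for $a\in\{-1,1\}^\ell$ and $0<\varepsilon\le\eta$.

Suppose that $P_\varepsilon(a)=\sum y_{jk}v_{jk}$, where $y\ge0$ and $y_{jk}y_{kj}=0$. Then
$$\sum y_{jk}(\ell-\langle a,j\rangle)=\ell N(\ell+\varepsilon)-N(\ell-\eta)\ell=\ell N(\varepsilon+\eta)\le2 .$$
Since $\ell-\langle a,j\rangle\ge2$ for $j\ne a$, the arcs that do not start at $a$ have total weight at most $1$. On the other hand, $\sum_jy_{jk}>2$ for each $k\in V\setminus\{a\}$. Hence, $a\in V$ and $y_{ak}>0$ for all $k\ne a$. Then $y_{ka}=0$ for all $k$, whereas $\sum_ky_{ka}=\varepsilon$. The claim follows.

*Step 2.* For $a\in V$, choose a cyclic order $j\mapsto j^+$ on $V\setminus\{a\}$. Let $S_a$ consist of the arcs $(a,k)$ and $(j,j^+)$, where $j,k\ne a$. This set is complementary. The positive weights
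$$y_{ak}=\ell-\langle a,k\rangle-\eta,\qquad y_{jj^+}=\eta$$
represent $P_0(a)$. For the first component, this is clear. The second equals $(N\ell-(N-1)\eta)a-\eta a=N(\ell-\eta)a$.

The differences $v_{jj^+}-v_{aj^+}=(0,j-a)$ span $\{0\}\times\mathbb R^\ell$. Together with the vectors $v_{ak}$, they span $\ker h_a$.

*Step 3.* For $g\in U$, let $V_g=\{j\in V\mid\langle g,j\rangle=1\}$. This set has $N/2\ge4$ elements. Let $S_g$ consist of all arcs from $V_g$ to $V\setminus V_g$ and the arcs of a cycle passing through all of $V_g$. This set is complementary, and its vectors lie in $\ker h_g$.

Differences of vectors with a common head outside $V_g$ span $\{0\}\times g^\perp$, and every vertex is the head of an arc in $S_g$. Therefore, these vectors span $\ker h_g$. Let $Q_g$ be their arithmetic mean, so that $\tau(Q_g)=1$.

*Step 4.* For each $g\in U$, fix a vertex $a^g$ of the cube with $\langle g,a^g\rangle=-1$. It maximizes $h_g(P_\varepsilon(a))$ over the cube. Write $\beta=(\beta',\zeta,\beta'')\in\mathbb R^\ell\times\mathbb R^U\times\mathbb R^3$, put $a=2\beta'-(1,\dots,1)$, and define
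$$\psi_\varepsilon(\beta)=P_\varepsilon(a)+\sum_{g\in U}\zeta_g\big(Q_g+\varepsilon(0,g)-P_\varepsilon(a^g)\big).$$
For binary $\beta$ and $0<\varepsilon\le\eta$, this point is outside $Y$. If $\zeta=0$, this is Step 1. If $\zeta$ has a single one, in position $g$, then $h_g(\psi_\varepsilon(\beta))\le-\varepsilon$. If $\zeta$ has $i\ge2$ ones, then $\tau(\psi_\varepsilon(\beta))=i-(i-1)N(\ell+\varepsilon)<0$.

Fix $g_*\in U$, and put $S_*=S_{g_*}$ and $b=Q_{g_*}+(0,g_*)$. Since $h_{g_*}(b)=-1$, the point $R=Q_{g_*}+b$ is interior to $C$, and $h_{g_*}<0$ on $\operatorname{int}C$. In particular, $Y\cap\operatorname{int}C=\varnothing$. Choose $L>0$ such that $LR+\psi_\varepsilon(\beta)\in\operatorname{int}C$ for all binary $\beta$ and all $\varepsilon\in[0,\eta]$. Set
$$\varphi_\varepsilon(\beta)=\psi_\varepsilon(\beta)+L(3-\beta''_1-\beta''_2-\beta''_3)R .$$
If $\beta$ is binary and $\beta''\ne(1,1,1)$, then $\varphi_\varepsilon(\beta)\in\operatorname{int}C$. This proves (a) and (b).

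For (c), take $\beta''=(1,1,1)$. If $h_a(c)>0$ for some $a\in V$, choose $\beta'$ corresponding to $a$, $\zeta=0$, $S=S_a$, and $h=h_a$. Then $\varphi_\varepsilon(\beta)=P_\varepsilon(a)$. Otherwise, $h_g(c)>0$ for some $g\in U$. Choose $\beta'$ corresponding to $a^g$, let $\zeta$ have a single one in position $g$, and take $S=S_g$ and $h=h_g$. Then $\varphi_\varepsilon(\beta)=Q_g+\varepsilon(0,g)$. The lemma is proved.

### 6.2. Completion of the Covering

**Proposition 1.** *Let $N\ge8$ be even, $\ell=\lceil\log_2N\rceil$, and*
$$m=\frac{N(N-1)}2+3\ell+4,\qquad r=N+4\ell+3. \tag{6.1}$$
*For a set $E$ consisting of $m$ pairs, there is a linear mapping $\pi:\mathbb R^E\to\mathbb R^r$ such that*

(i) $K\cap\ker\pi=\{0\}$;

(ii) *every nonzero vector in $\mathbb R^r$ is interior to some complementary cone.*

**Proof.** To the pairs of variables $(y_{jk},y_{kj})$, add pairs $(\gamma_i,\gamma_i')$, $i\in\mathbb Z/q\mathbb Z$, and one pair $(\theta,\theta')$. There are $m$ pairs in all. Let $\hat\varphi_\varepsilon(\gamma,t)$ be the linear mapping with $\hat\varphi_\varepsilon(\gamma,1)=\varphi_\varepsilon(\gamma)$. For $\varepsilon\in(0,\eta]$ and a number $\delta=\delta(\varepsilon)\in(0,\varepsilon^2]$ specified below, define $\pi_\varepsilon z=(c,u)\in W\times\mathbb R^q=\mathbb R^r$ by
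$$c=\sum y_{jk}v_{jk}+\theta b-\hat\varphi_\varepsilon(\gamma,t),\qquad u_i=\gamma_i+\gamma_i'-2\delta\gamma_{i+1}-t,$$
where $t$ stands for the linear form
$$t=\frac{\sum_i\gamma_i-\theta'}{2+\delta}.$$
As $\varepsilon\to0$, these mappings converge to the mapping $\pi_0$ obtained for $\varepsilon=\delta=0$.

For $\beta\in\{0,1\}^q$, let $|\beta|$ be the number of ones in $\beta$. Since $2\delta<1$, the system
$$\gamma_i=\beta_i(1+2\delta\gamma_{i+1}),\qquad\gamma_i'=(1-\beta_i)(1+2\delta\gamma_{i+1})$$
has a unique solution $(\gamma(\beta),\gamma'(\beta))$. It is nonnegative, and $\gamma(\beta)=\beta+O(\delta)$. Put
$$\Lambda(\beta)=\sum_i\gamma_i(\beta)-2-\delta=|\beta|-2+O(\delta).$$
If $|\beta|=2$, then $\Lambda(\beta)=\delta$ when the two ones are cyclically adjacent, and $\Lambda(\beta)=-\delta$ otherwise. By Lemma 3(a) and the closedness of $Y$, we can take $\delta(\varepsilon)$ so small that
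$$\Lambda(\beta)\ne0,\qquad\varphi_\varepsilon(\gamma(\beta))\notin Y\qquad\forall\beta\in\{0,1\}^q. \tag{6.2}$$

We verify (i) for $\pi_\varepsilon$. Let $z\in K$ and $\pi_\varepsilon z=0$. The equality $u=0$ implies that $t\ge(1-2\delta)\max_i(\gamma_i+\gamma_i')\ge0$. If $t=0$, then $\gamma=\gamma'=0$ and $\theta'=0$. Moreover, $0=\tau(c)=\sum y_{jk}+\theta$, so $z=0$.

If $t>0$, normalize so that $t=1$. Then $\gamma_i+\gamma_i'=1+2\delta\gamma_{i+1}$, and complementarity gives $\gamma=\gamma(\beta)$ for a binary $\beta$. Hence, $\theta'=\Lambda(\beta)\ne0$, and therefore $\theta=0$. Now $c=0$ means that $\varphi_\varepsilon(\gamma(\beta))\in Y$, contrary to (6.2).

It remains to prove (ii) for small $\varepsilon$. Suppose that, along a sequence $\varepsilon\to0$, there are unit vectors $d_\varepsilon\to d=(\bar c,\bar u)$ that are interior to no complementary cone of $\pi_\varepsilon$. We will find a complementary set $Z$, vectors $z_\varepsilon\in\mathbb R^Z$ converging to a vector strictly positive on $Z$, positive numbers $\rho_\varepsilon\to0$, and vectors $\chi_\varepsilon\to\chi$ such that
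$$\pi_\varepsilon z_\varepsilon=\rho_\varepsilon\chi_\varepsilon,\qquad\pi_0(\mathbb R^Z)+\mathbb R\chi=\mathbb R^r,\qquad d\in\pi_0(\mathbb R^Z)+\lambda\chi\ \text{ for some }\lambda>0. \tag{6.3}$$

This leads to a contradiction. Indeed, the mappings $(z',\lambda')\mapsto\pi_\varepsilon z'+\lambda'\chi_\varepsilon$ on $\mathbb R^Z\times\mathbb R$ converge to a surjection. Thus, $\pi_\varepsilon(\mathbb R^Z)=\mathbb R^r$ for small $\varepsilon$, and $d_\varepsilon=\pi_\varepsilon z'_\varepsilon+\lambda_\varepsilon\chi_\varepsilon$ with bounded $z'_\varepsilon\in\mathbb R^Z$ and $\lambda_\varepsilon\to\lambda$. Therefore,
$$d_\varepsilon=\pi_\varepsilon\big(z_\varepsilon'+\lambda_\varepsilon z_\varepsilon/\rho_\varepsilon\big),$$
where the argument is strictly positive on $Z$ for small $\varepsilon$. So $d_\varepsilon$ is interior to $\pi_\varepsilon(\mathbb R^Z_+)$.

In both cases below, we choose a binary $\beta$, include in $Z$ the variables $\gamma_i$ with $\beta_i=1$ and $\gamma_i'$ with $\beta_i=0$, and set $(\gamma,\gamma')=(\gamma(\beta),\gamma'(\beta))$ in $z_\varepsilon$.

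*Case 1: $\bar u\ne0$.* There are distinct indices $i,i'$ that are either adjacent with $\bar u_i+\bar u_{i'}<0$, or nonadjacent with $\bar u_i+\bar u_{i'}>0$. Otherwise, summing over adjacent pairs gives $2\sum_k\bar u_k\ge0$, and summing over nonadjacent pairs gives $(q-3)\sum_k\bar u_k\le0$. Then all the sums $\bar u_i+\bar u_{i'}$ vanish, and $\bar u=0$.

Let $\beta$ have ones exactly in positions $i,i'$. Complete $Z$ by $S_*$ and $\theta$. Then $\theta'=0$ and $t=1+\Lambda(\beta)/(2+\delta)\to1$. By Lemma 3(b), the remaining components of $z_\varepsilon$ can be chosen so that they converge to positive limits and the $W$-component of $\pi_\varepsilon z_\varepsilon$ is zero. All the components $u_k$ equal $1-t$. Thus, the first relation in (6.3) holds with
$$\rho_\varepsilon=\frac{\delta}{2+\delta},\qquad\chi_\varepsilon=\chi=\mp\big(0,(1,\dots,1)\big),$$
where the minus sign corresponds to adjacent indices.

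The space $\pi_0(\mathbb R^Z)$ contains $W\times\{0\}$. Its projection onto $\mathbb R^q$ is spanned by the coordinate vectors $e_k$, $k\ne i,i'$, and the vectors $e_i-\frac12(1,\dots,1)$ and $e_{i'}-\frac12(1,\dots,1)$. Hence, it is the hyperplane $u_i+u_{i'}=0$. The other relations in (6.3) follow, with $\lambda=|\bar u_i+\bar u_{i'}|/2$.

*Case 2: $\bar u=0$.* Take $\beta$, $S$, and $h$ from Lemma 3(c) for $\bar c\ne0$. Complete $Z$ by $S$ and $\theta'$. Set $\theta'=\Lambda(\beta)$, which tends to $|\beta|-2>0$, and let $y$ be the positive coefficients representing $\varphi_0(\beta)$. Then $t=1$, and
$$\pi_\varepsilon z_\varepsilon=\big(\varphi_0(\beta)-\varphi_\varepsilon(\gamma(\beta)),0\big)=\varepsilon\big(-\varphi_1(\beta)+O(\varepsilon),0\big).$$
We take $\rho_\varepsilon=\varepsilon$ and $\chi=(-\varphi_1(\beta),0)$.

The space $\pi_0(\mathbb R^Z)$ contains $\ker h\times\{0\}$. It projects onto $\mathbb R^q$, because $\theta'$ can be used to keep $t=0$. Since $h(-\varphi_1(\beta))=1$, relations (6.3) hold with $\lambda=h(\bar c)$. The proposition is proved.

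## 7. SENSITIVITY IN THE ABSENCE OF A REGULAR BRANCH

Let $B$ be a sufficiently small closed ball centered at $\bar x$. For a smooth objective function $f(\sigma,x)$, let $\omega(\sigma)$ be its minimum value on $D(\sigma)\cap B$.

**Theorem 3.** *Let $N\ge8$ be even, let $m$ and $r$ be given by (6.1), and let $n=2m-r$. There is a nonempty open set $\Omega$ of $2m\times n$ matrices with the following property. Let $\Psi=(G,H)$ be smooth in $(\sigma,x)$, $\Psi(\bar\sigma,\bar x)=0$, and $J=\frac{\partial\Psi}{\partial x}(\bar\sigma,\bar x)\in\Omega$. Then:*

(a) *the corank equals $r$, the gradients are in general position, $BD=\{0\}$, and no branch is regular;*

(b) *$D(\sigma)\cap B\ne\varnothing$ for all $\sigma$ close to $\bar\sigma$, and, for every smooth $f$,*
$$\sup_{x\in D(\sigma)\cap B}|x-\bar x|=O(|\sigma-\bar\sigma|),\qquad|\omega(\sigma)-\omega(\bar\sigma)|=O(|\sigma-\bar\sigma|).$$

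**Proof.** By the compactness of the unit spheres, properties (i) and (ii) in Proposition 1 persist under small changes of $\pi$. We may therefore assume that any $r$ of the vectors $v_e$ form a basis. Let the columns of $J_0$ be a basis of $\ker\pi$.

For $J$ near $J_0$, the composition of $\pi$ with the orthogonal projector onto $(\operatorname{im}J)^\perp$ is close to $\pi$ and has kernel $\operatorname{im}J$. So all these properties hold in a neighborhood $\Omega$ of $J_0$. From now on, $\pi$ denotes the mapping associated with $J$.

Assertion (a) follows from Lemma 1. Indeed, if a complementary cone were the whole space, it would contain the negative of one of its generators, contrary to (i).

Since $BD=\{0\}$, there is $\lambda>0$ such that $\operatorname{dist}(J\xi,K)\ge\lambda|\xi|$ for all $\xi$. For $x\in D(\sigma)\cap B$, this gives
$$\lambda|x-\bar x|\le|\Psi(\sigma,x)-J(x-\bar x)|\le O(|\sigma-\bar\sigma|)+\tfrac{\lambda}{2}|x-\bar x| .$$
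Both estimates in (b) follow once it is shown that $D(\sigma)\cap B\ne\varnothing$.

By the implicit function theorem, there is a continuous mapping $x(\sigma)$ with $x(\bar\sigma)=\bar x$ and $J^{\mathrm T}\Psi(\sigma,x(\sigma))=0$. Suppose that $D(\sigma^k)\cap B=\varnothing$ for a sequence $\sigma^k\to\bar\sigma$. For large $k$, the vectors $y^k=\Psi(\sigma^k,x(\sigma^k))$ are nonzero, and $t_k=|y^k|\to0$. We may assume that $y^k/t_k\to y$. The unit vector $y$ is orthogonal to $\operatorname{im}J$, so $\pi y\ne0$.

By (ii), there are a complementary set $S$ with $\pi(\mathbb R^S)=\mathbb R^r$ and a vector $\bar\xi$ such that $y+J\bar\xi$ is strictly positive on $S$ and zero outside $S$. The equality $\mathbb R^S+\operatorname{im}J=\mathbb R^E$ means that the rows of $J$ outside $S$ are linearly independent. The mappings
$$\xi\mapsto\Psi(\sigma^k,x(\sigma^k)+t_k\xi)/t_k$$
converge to $y+J\xi$, together with their derivatives, uniformly on bounded sets. By the inverse function theorem, their components outside $S$ vanish at some points $\xi^k\to\bar\xi$. The components in $S$ are positive there for large $k$. Hence, $x(\sigma^k)+t_k\xi^k\in D(\sigma^k)\cap B$, a contradiction. The theorem is proved.

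Thus, for these Jacobians, the Lipschitz estimates of [3, Theorem 7] hold without a regular branch. By (6.1), at these points
$$2|I_0|=r^2-O(r\log r),\qquad\nu\ge2|I_0|-r+1=r^2-O(r\log r).$$
Consequently, the coefficient of $r^2$ cannot be decreased in either assumption of Theorem 2.

We conclude with the question of dimension. The condition $BD=\{0\}$ says that $\bar x$ is isolated in $D$ to first order. Equivalently, the first-order sufficient condition of [3, Section 6] holds at $\bar x$ for every objective function. If a regular branch exists, this is possible only for $n=m$. Let $n(m)$ be the largest $n$ for which a smooth system of $m$ complementarity constraints in $\mathbb R^n$ has a stable feasible point with $BD=\{0\}$.

**Theorem 4.** *For $m\ge2$,*
$$2m-\sqrt{2m}-O(m^{1/4})\le n(m)\le2m-\sqrt{2m}.$$
*For the values of $m$ given by (6.1), the term $O(m^{1/4})$ can be replaced by $O(\log m)$.*

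**Proof.** At such a point, Lemma 1 and Corollary 1 give $n=m+|I_0|-r$ and $2|I_0|\le\kappa(r)$. If $r\le1$, then $|I_0|\le r$, so $n\le m\le2m-\sqrt{2m}$. If $r\ge2$, then
$$n\le m+|I_0|-\sqrt{2|I_0|}\le2m-\sqrt{2m},$$
because $0\le|I_0|\le m$ and $m\ge2$.

Denote the numbers in (6.1) by $m_N$ and $r_N$. Since $2m_N\ge(N-1)^2$, we have
$$r_N\le\sqrt{2m_N}+4\ell+4 .$$
Theorem 3, applied to linear constraints with right-hand side perturbations, proves the last assertion.

For an arbitrary large $m$, subtract the largest $m_N\le m$. Since $m_{N+2}-m_N\le2N+4$, the remainder is $O(m^{1/2})$. If the remainder is at least $m_8$, repeat this operation once. What is left is $O(m^{1/4})$. Take the direct product of the corresponding one or two linear systems from Theorem 3 and as many copies of Example 1 as are needed to obtain $m$ pairs.

At the origin, the product is stable, all pairs are biactive, and $BD=\{0\}$. Its corank is the sum of the coranks of the factors, which is at most $\sqrt{2m}+O(m^{1/4})$. Since $n=2m-r$, the theorem is proved.

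The exact thresholds for a given corank are not determined here. In particular, it remains open whether the logarithmic loss in (6.1) is necessary.

## REFERENCES

1. Z.-Q. Luo, J.-S. Pang, and D. Ralph, *Mathematical Programs with Equilibrium Constraints* (Cambridge Univ. Press, Cambridge, 1996).
2. H. Scheel and S. Scholtes, "Mathematical Programs with Complementarity Constraints: Stationarity, Optimality, and Sensitivity," Math. Oper. Res. **25**, 1–22 (2000).
3. A. F. Izmailov, "Mathematical Programs with Complementarity Constraints: Regularity, Optimality Conditions, and Sensitivity," Comput. Math. Math. Phys. **44**, 1145–1164 (2004).
4. J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems* (Springer, New York, 2000).
5. S. M. Robinson, "Stability Theory for Systems of Inequalities, Part II: Differentiable Nonlinear Systems," SIAM J. Numer. Anal. **13**, 497–513 (1976).
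6. A. V. Arutyunov and A. F. Izmailov, "Directional Stability Theorem and Directional Metric Regularity," Math. Oper. Res. **31**, 526–543 (2006).
7. H. Gfrerer and D. Klatte, "Lipschitz and Hölder Stability of Optimization Problems and Generalized Equations," Math. Program. **158**, 35–75 (2016).
8. R. W. Cottle, J.-S. Pang, and R. E. Stone, *The Linear Complementarity Problem* (Academic, Boston, 1992).
9. M. S. Gowda and J.-S. Pang, "On Solution Stability of the Linear Complementarity Problem," Math. Oper. Res. **17**, 77–83 (1992).
10. K. Ghorbal and C. Kozaily, "On Covering Euclidean Space with Q-Arrangements of Cones," arXiv:2203.12333.
11. A. V. Arutyunov and S. E. Zhukovskiy, "Properties of Surjective Real Quadratic Maps," Sb. Math. **207**, 1187–1214 (2016).
12. I. Bárány, "A Generalization of Carathéodory's Theorem," Discrete Math. **40**, 141–152 (1982).
13. G. Ivanov, "Colorful Positive Bases Decomposition and Helly-Type Results for Cones," arXiv:2407.20961.
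14. I. Bárány and Y. Qi, "A Point in the Interior of the Convex Hulls," arXiv:2512.22907.
15. R. N. Karasev, "A Topological Central Point Theorem," arXiv:1011.1802.
16. R. Aharoni and P. Haxell, "Hall's Theorem for Hypergraphs," J. Graph Theory **35**, 83–88 (2000).
17. G. Kalai and R. Meshulam, "A Topological Colorful Helly Theorem," Adv. Math. **191**, 305–311 (2005).
18. A. Björner, "Topological Methods," in *Handbook of Combinatorics* (Elsevier, Amsterdam, 1995), Vol. 2, pp. 1819–1872.
19. S. Scholtes and M. Stöhr, "How Stringent Is the Linear Independence Assumption for Mathematical Programs with Complementarity Constraints?" Math. Oper. Res. **26**, 851–863 (2001).
20. M. Golubitsky and V. Guillemin, *Stable Mappings and Their Singularities* (Springer, New York, 1973).
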